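# The price of dimension reduction in misspecified regression: leading constants and rates of uniform consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study oracle inequalities $\|\hat m_n-m\|_\infty\le A\,\mathrm{dist}_\infty(m,\mathcal F)+\rho_n$ for an arbitrary continuous regression function $m$ on $[0,1]^d$. The model $\mathcal F$ is defined by power-type bounds on mixed differences, which covers additive, interaction, anisotropic and mixed smoothness models. The design has a continuous positive density. The errors are symmetric, uniformly tight and regular under shifts, and need have no moments. For all but countably many $A>2$, we find the exponent of the smallest remainder $\rho_n$ that any estimator can achieve. It is given by an extremal problem for signed measures. For additive models of Hölder order $\beta$, the optimal remainder has exact order $(\log n/n)^{\beta/(2\beta+k)}$ with $k=\lceil 2d/A\rceil$, whenever $2d/A$ is not an integer. Under dominating mixed smoothness in dimension $d\ge2$, every finite $A$ costs a power of $n$. We also characterize the models of this family that keep their minimax exponent with a finite $A$, and find the cost of adapting to finitely many of them.

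*Key words:* robust regression, M-smoother, oracle inequality, additive model, mixed smoothness, Lebesgue constant.

## 1. Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of a pair $(X,Y)$ with values in $I\times\mathbb R$, where $I=[0,1]^d$. Write $Y=m(X)+\xi$, with $\xi$ symmetric given $X$, and let $\|\cdot\|$ be the supremum norm on $I$. The kernel M-estimator of $m(x)$ is the root $t$ of

$$\sum_{i=1}^n K\Big(\frac{x-X_i}{h_n}\Big)\psi(Y_i-t)=0, \tag{1.1}$$

where $K\ge0$ and $\psi$ is odd, bounded and increasing.

This estimator is robust in two ways. Boundedness of $\psi$ protects it against outliers, and monotonicity protects it against errors in the model. Indeed, the root moves by at most $s$ when every response moves by at most $s$. So if its uniform error is at most $\rho_n$ for regression functions in a class $\mathcal F$, then for an arbitrary $m$ it satisfies

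$$\|\hat m_n-m\|\le A\inf_{f\in\mathcal F}\|m-f\|+\rho_n \tag{1.2}$$

with $A=2$.

For a Hölder class of order $\beta$, the best uniform rate is $(\log n/n)^{\beta/(2\beta+d)}$ (Stone [22]), which is slow unless $d$ is small. The usual remedy is a structural assumption. An additive model replaces $d$ by $1$ in the exponent, and a model with interactions of order $q$ replaces it by $q$ (Stone [23, 24]). Dominating mixed smoothness also gives the exponent of dimension one. Such assumptions are rarely exactly true, so one would like to keep (1.2). The size of $A$ then matters, because the term that it multiplies does not decrease with $n$.

We ask for the smallest $\rho_n$ compatible with a given $A$, over all estimators. It turns out that the leading constant governs the *exponent* of the remainder. For the additive model, under the assumptions of Section 2,

$$\rho_n\asymp\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+k)},\qquad k=\Big\lceil\frac{2d}{A}\Big\rceil, \tag{1.3}$$

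provided that $A>2$ and $2d/A$ is not an integer. Every effective dimension from $1$ to $d$ occurs, and additivity is of no help when $A<2d/(d-1)$. For mixed smoothness in the plane, the effective dimension is $1+1/M$ when $2M<A<2M+2$, so it never reaches $1$. Both statements come from one variational formula.

Strong uniform rates for (1.1) were obtained by Härdle, Janssen and Serfling [10]. Our starting point is the work of Blondin [2] on the limiting constant, which treats one covariate and a smooth $m$. Bounded departures from a regression model go back at least to Sacks and Ylvisaker [20]. Donoho [6] developed the duality between linear estimators and hardest pairs of hypotheses, which also underlies our formula. For least squares, the amplification of the approximation error is controlled by the Lebesgue constant; see Belloni *et al.* [1], and Maran and Szepesvári [15], who reduce it by using additional features.

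The closest lower bounds known to us are those of Du *et al.* [7] and Lattimore *et al.* [12]. They construct linear models in which bounded amplification requires a sample size exponential in the dimension. Optimal leading constants in density estimation are studied in [3], and the effect of misspecification on quadratic risk in [19]. In approximation theory, the de la Vallée Poussin kernels of hyperbolic crosses are known to have unbounded $L_1$ norms (see [8]); this is a linear precursor of our result on mixed smoothness. We know of no earlier determination of the uniform rate as a function of $A$, even for additive models.

Section 2 gives the assumptions and the results. The proofs are in Section 3.

## 2. Results

The dimension $d$ and the law of $(X,\xi)$ are fixed, while $m$ varies. We work under the following conditions.

$(A.1)$ $X$ has a density $g$ that is continuous and strictly positive on $I$.

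$(A.2)$ The law of $\xi$ given $X=x$ is symmetric about $0$ for every $x$, and $\sup_x\mathbb P(|\xi|>t\mid X=x)\to0$ as $t\to\infty$.

$(A.3)$ This law has a positive density $p(\cdot|x)$, and for some constant $C_0$,
$$\int\frac{\{p(y-t|x)-p(y|x)\}^2}{p(y|x)}\,dy\le C_0t^2\qquad(x\in I,\ |t|\le1).$$

The upper bounds do not use $(A.3)$, and the lower bounds do not use $(A.2)$. Both conditions hold for centred normal, Laplace and Student errors, including Cauchy errors, and for their finite mixtures. They still hold after multiplication by a scale $\sigma(X)$ bounded away from $0$ and $\infty$.

We now describe the models. Vectors of $[0,\infty)^d$ are ordered coordinatewise, and $|v|=v_1+\dots+v_d$. Fix an integer $r\ge1$ and a number $L>0$. For a nonzero $h\in(-1,1)^d$, let $\Delta_hf$ be obtained by taking the $r$-th difference of $f$, with step $h_i$, in every variable for which $h_i\ne0$. Put $v_i(h)=\log(1/|h_i|)$ if $h_i\ne0$, and $v_i(h)=0$ otherwise. The class $\mathcal F_\varphi$ consists of the continuous $f$ on $I$ such that

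$$\|f\|\le L,\qquad|\Delta_hf(x)|\le L\,e^{-\varphi(v(h))} \tag{2.1}$$

whenever the difference is defined. We call $\varphi:[0,\infty)^d\to[0,\infty]$ the *profile* of the model, and assume the following.

$(A.4)$ $\varphi$ is nondecreasing, vanishes exactly at $0$, is finite at some $v\neq0$, and satisfies $\varphi(tv)=t\varphi(v)$ for $t>0$. Moreover, $\varphi(w)\le\varphi(v)+r|w-v|$ whenever $v\le w$ have the same zero coordinates.

The standard models satisfy (2.1) and $(A.4)$ when $r$ and $L$ are large enough.

- Let $c\in[0,\infty)^d$ be nonzero. Functions that depend only on the $x_i$ with $c_i>0$, and have Hölder order $1/c_i$ in $x_i$, have the profile $\varphi_c(v)=\max_iv_i/c_i$. Here $0/0=0$.
- Sums of such functions have the profile $\min_l\varphi_{c^l}$. This includes additive and interaction models.
- Dominating mixed smoothness of order $\beta$ is the case $\varphi(v)=\beta|v|$.

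Let $R_n(A)$ be the infimum of the $\rho_n\geq 0$ for which some estimator satisfies (1.2), with probability at least $3/4$, for every continuous $m$. Unless stated otherwise, $\mathcal F=\mathcal F_\varphi$. If $A<2$, then $R_n(A)$ does not tend to zero, since a narrow spike of height $L$ is undetectable and lies within $L/2$ of a constant. We therefore take $A>2$.

A finitely supported signed measure $\nu$ on $[0,\infty)^d$ is called *admissible at level* $\kappa>0$ if

$$\nu\text{ is carried by }\{|u|\le\kappa\},\qquad\nu\{u:u\ge v\}=1\ \text{ whenever }\varphi(v)<1. \tag{2.2}$$

Writing $\|\nu\|$ for the total variation, and with $\inf\emptyset=\infty$, we set

$$a(\kappa)=a_\varphi(\kappa)=1+\inf\big\{\|\nu\|:\nu\text{ admissible at level }\kappa\big\}, \tag{2.3}$$

$$\kappa(A)=\inf\{\kappa:a(\kappa)<A\},\qquad\delta_n(\kappa)=\Big(\frac{\log n}{n}\Big)^{1/(2+\kappa)}.$$

The function $a$ is nonincreasing, infinite for small $\kappa$, and equal to $2$ for large $\kappa$.

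To interpret (2.2), suppose that accuracy $\delta$ is wanted. An atom $u$ stands for a smoothing window with sides $\delta^{u_1},\dots,\delta^{u_d}$, and $\nu$ for a signed combination of windows. The first condition bounds the variance. The second says that the combination reproduces every scale at which the model can have amplitude above $\delta$. Our main theorem shows that no estimator has a better exponent than such combinations.

**Theorem 2.1** *Assume $(A.1$–$4)$, and let $A>2$ and $\kappa>0$.*

*(i) If $a(\kappa)<A$, there are estimators $\hat m_n$ and constants $C,n_0$ with the following property. For $n\ge n_0$ and every bounded measurable $m$, with probability at least $1-n^{-2}$,*
$$\|\hat m_n-f\|\le(A-1)\|m-f\|+C\delta_n(\kappa)\qquad\text{for all }f\in\mathcal F_\varphi. \tag{2.4}$$
*In particular, (1.2) holds with $\rho_n=C\delta_n(\kappa)$, almost surely for all large $n$.*

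*(ii) If $a(\kappa)>A$, then $\liminf_nR_n(A)/\delta_n(\kappa')>0$ for every $\kappa'\in(0,\kappa)$.*

*Consequently, at every continuity point of $\kappa(\cdot)$, and hence for all but countably many $A>2$,*
$$R_n(A)=n^{-1/(2+\kappa(A))+o(1)}. \tag{2.5}$$

The estimator in (i) is an iterated Huber-type smoother with a signed kernel. It does not use $g$, and it depends on the error law only through the clipping level. The lower bound holds even when the law of $(X,\xi)$ is known.

For sums of Hölder components, (2.3) is a finite linear program, and we obtain the logarithmic factor too.

**Theorem 2.2** *Assume $(A.1$–$4)$ with $\varphi=\min_{l\le N}\varphi_{c^l}$. Then $a$ takes finitely many values. For every $A>2$ that is not one of them,*
$$R_n(A)\asymp\delta_n\big(\kappa(A)\big).$$

**Corollary 2.1** *Assume $(A.1$–$4)$ for the additive model whose $i$-th component has order $\beta_i$. Then $a(\kappa)$ is twice a fractional bin-packing number:*
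$$a(\kappa)=2\min\Big\{\sum_Sw_S:\ w_S\ge0,\ \sum_{S\ni i}w_S\ge1\text{ for }i=1,\dots,d\Big\},$$
*where $S$ ranges over the subsets of $\{1,\dots,d\}$ with $\sum_{i\in S}1/\beta_i\le\kappa$. If all the $\beta_i$ equal $\beta$, $A>2$, and $2d/A$ is not an integer, then $R_n(A)$ has the order (1.3).*

**Corollary 2.2** *Assume $(A.1$–$4)$ for the model with all interactions of $q$ variables, $1\le q\le d$, each of Hölder order $\beta$. Let*
$$A_k=1+\sup\big\{Q(d):\ Q\text{ a polynomial of degree}\le q,\ |Q(j)|\le1\text{ for }j=0,\dots,k\big\},$$
*so that $A_{q-1}=\infty$ and $A_d=2$. If $q\le k\le d$ and $A_k<A<A_{k-1}$, then*
$$R_n(A)\asymp(\log n/n)^{\beta/(2\beta+k)}.$$

With $T_q$ the Chebyshev polynomial, we have $A_k\ge1+T_q(2d/k-1)$. For pairwise interactions, the leading constant $3$ therefore forces an effective dimension above $0.89\,d$.

**Remark 2.1** Theorem 2.2 and its corollaries remain true when $\mathcal F_\varphi$ is replaced by the corresponding sum of classical Hölder balls. When all the orders equal $\beta$, the lower bounds persist if $m$ is known to lie in a $d$-variate Hölder ball of order $\beta$. They are thus caused by the failure of the structure, and do not require a rough $m$. See Remark 3.1.

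Now put $\kappa_0=\sup\{|v|:\varphi(v)<1\}$. When $m$ is known to belong to $\mathcal F_\varphi$, the minimax rate is $n^{-1/(2+\kappa_0)+o(1)}$, and $\kappa(A)\downarrow\kappa_0$ as $A\to\infty$. Both facts are checked in Section 3. The next theorem says when the limit is reached.

**Theorem 2.3** *Under $(A.1$–$4)$, the following are equivalent.*

*(a) For some finite $A$, $R_n(A)\le n^{-1/(2+\kappa_0)+o(1)}$.*

*(b) For some finite $A$, $R_n(A)=O(\delta_n(\kappa_0))$.*

*(c) The set $\{\varphi<1\}$ is covered by finitely many boxes $[0,c^l]$ with $|c^l|\le\kappa_0$.*

Condition (c) means that $\varphi$ dominates the profile of a finite sum of Hölder components with the same minimax exponent. Within our family of models, this is a converse to Stone's principle of dimension reduction: only finite sums of this kind allow the full gain to survive misspecification. Mixed smoothness violates (c), and its loss can be computed.

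**Corollary 2.3** *Assume $(A.1$–$4)$ with $d\ge2$ and $\varphi(v)=\beta|v|$. For every finite $A>2$, $R_n(A)$ exceeds $n^{-\beta/(2\beta+1)}$ by a power of $n$. As $A\to\infty$, the effective dimension satisfies*
$$\beta\kappa(A)=1+\frac{4+o(1)}{(2A)^{1/(d-1)}}. \tag{2.6}$$
*If $d=2$ and $2M<A<2M+2$ for an integer $M\ge1$, then*
$$R_n(A)\asymp(\log n/n)^{\beta/(2\beta+1+1/M)}.$$

*– On adaptation to an unknown structure*

Suppose that several models are entertained, each with its own target rate. The cost of not knowing which one is appropriate is determined by pairs of models. Note that the minimum of two profiles again satisfies $(A.4)$.

**Theorem 2.4** *Assume $(A.1$–$3)$. Let $\varphi_1,\dots,\varphi_N$ satisfy $(A.4)$, let $\kappa_1,\dots,\kappa_N>0$, and put*
$$a^*=\max_{j,l}\,a_{\varphi_j\wedge\varphi_l}(\kappa_j\vee\kappa_l).$$
*If $A>a^*$, there are estimators and a constant $C$ such that, for all large $n$ and every bounded measurable $m$, with probability at least $1-N^2n^{-2}$,*
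$$\|\hat m_n-m\|\le\min_j\Big\{A\inf_{f\in\mathcal F_{\varphi_j}}\|m-f\|+C\delta_n(\kappa_j)\Big\}. \tag{2.7}$$
*If $2<A<a^*$ and $\varepsilon>0$, then for large $n$ no estimator satisfies (2.7), with $C$ replaced by $n^{-\varepsilon}$, with probability at least $3/4$ for every continuous $m$.*

**Corollary 2.4** *Assume $(A.1$–$4)$. Let $2q\le d$, and let $\mathcal F$ be the union, over all sets of $q$ coordinates, of the models of Hölder order $\beta$ in those coordinates. Then*
$$R_n(A)=\begin{cases}n^{-\beta/(2\beta+2q)+o(1)}&\text{if }2<A<4,\\ n^{-\beta/(2\beta+q)+o(1)}&\text{if }A>4.\end{cases}$$

Thus, below the constant $4$, not knowing the relevant variables doubles the dimension.

**Remark 2.2** We do not determine the rate at $A=2$ or at the jumps of $\kappa(\cdot)$. At a jump, monotonicity in $A$ places the exponent between its two one-sided limits. We make no claim about computational cost.

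## 3. Proofs

The argument has three parts. We first turn an admissible measure into a kernel with almost the same $L_1$ norm, and use it in an iteration that handles heavy tails and the unknown design. We then turn a solution of the dual problem into an undetectable regression function which the model approximates unusually well. Finally, we show that the two bounds meet, and solve the extremal problem in the special cases.

The letter $C$ denotes constants that do not depend on $n$, $\delta$, $m$ or $x$. We write $\langle u\rangle$ for the unit mass at $u$, $e_i$ for the coordinate vectors, and $\mathbb N=\{0,1,\dots\}$. Taking $v=0$ in (2.2) shows that an admissible $\nu$ has total mass $1$. Hence
$$1+\|\nu\|=2\|\nu^+\|. \tag{3.1}$$

**Lemma 3.1** *Let $\nu$ be admissible at level $\kappa$, and let $\Lambda>\|\nu\|$. For every $\delta\in(0,1)$ there is a function $W$ on $I\times I$ such that, for all $x\in I$ and $f\in\mathcal F_\varphi$,*
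$$\sup_z|W(x,z)|\le C\delta^{-\kappa},\qquad\int|W(x,z)|\,dz\le\Lambda,\qquad\Big|\int W(x,z)f(z)\,dz-f(x)\Big|\le C\delta.$$

*Proof.* We use the classical kernel associated with $r$-th differences (see [18]), built on a density that is nearly invariant under dilations. For $\varepsilon\in(0,1)$, let $\omega$ be the probability density equal to $1/\{y\log(1/\varepsilon)\}$ on $[\varepsilon/(2r),1/(2r)]$. Put
$$\omega_l(y)=\frac1l\,\omega\Big(\frac yl\Big),\qquad K=\sum_{l=1}^r(-1)^{l+1}\binom rl\omega_l.$$
The function $K$ is bounded and supported in $[0,1/2]$. The coefficients sum to $1$, and $\|\omega_l-\omega\|_1\le2\log l/\log(1/\varepsilon)$. We can therefore fix $\varepsilon$ so that $\|\nu\|\,\|K\|_1^d\le\Lambda$.

Fix $x$. Put $\sigma_i=1$ if $x_i\le1/2$, and $\sigma_i=-1$ otherwise. For $t\ge0$, let $E^i_t$ be the image of $K(y)\,dy$ under $y\mapsto x_i+\sigma_i\delta^ty$. This is a signed measure on $[0,1]$. For a function $F$ of one variable,
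$$F(x_i)-\int F\,dE_t^i=(-1)^r\int\omega(y)\,\Delta_{\sigma_i\delta^ty}F(x_i)\,dy. \tag{3.2}$$
Let $W(x,\cdot)$ be the density of $\sum_u\nu(\{u\})\bigotimes_iE^i_{u_i}$. The first two bounds follow at once.

For the third, let $0=t_0<\dots<t_M$ contain all coordinates of all atoms of $\nu$. Put $t_{M+1}=\infty$ and $E^i_\infty=\langle x_i\rangle$. Define $D^i_0=E^i_0$, and $D^i_j=E^i_{t_j}-E^i_{t_{j-1}}$ for $1\le j\le M+1$. Telescoping in each coordinate gives
$$\langle x\rangle-W(x,z)\,dz=\sum_{j\in\{0,\dots,M+1\}^d}(1-b_j)\bigotimes_iD^i_{j_i},\qquad b_j=\nu\{u:u_i\ge t_{j_i}\text{ for all }i\}.$$

Consider an index $j$ with $b_j\ne1$; then $j\ne0$. By (3.2), the integral of $f$ against $\bigotimes_iD^i_{j_i}$ is a signed mixture, of bounded total mass, of differences $\Delta_hf(x')$. In these differences, $h_i=0$ if $j_i=0$, and $|h_i|=\delta^{w_i}$ with $w_i>t_{j_i-1}$ if $j_i\ge1$.

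Put $w_i=0$ when $j_i=0$, and let $v_i=\min(w_i,t_{j_i})$. Then $\nu\{u\ge v\}=b_j\ne1$, so (2.2) forces $\varphi(w)\ge\varphi(v)\ge1$. By (2.1) and homogeneity, $|\Delta_hf(x')|\le L\delta^{\varphi(w)}\le L\delta$. Summing over the finitely many $j$ completes the proof. □

**Proof of Theorem 2.1 (i).** Choose an admissible $\nu$ and a number $\Lambda$ with $1\le\|\nu\|<\Lambda<A-1$. Choose $\eta>0$ such that
$$8\eta\Lambda\le1,\qquad(1+2\eta+12\eta\Lambda)\Lambda\le A-1. \tag{3.3}$$
By $(A.2)$, there is $H$ such that $\mathbb P(|\xi|\ge H-4L\mid X=z)\le\eta$ for all $z$. Let $\psi(t)=\max\{-H,\min(t,H)\}$ be Huber's function. By symmetry, for $|t|\le4L$,
$$\mathbb E[\psi(\xi+t)\mid X=z]=\int_0^t\mathbb P(|\xi+s|<H\mid X=z)\,ds\quad\text{lies between }(1-\eta)t\text{ and }t. \tag{3.4}$$

Take $\delta=\delta_n(\kappa)$, so that $\delta^{-\kappa}\log n/n=\delta^2$, and let $W$ be given by Lemma 3.1. Put $\gamma=\min\{1/2,\varphi(e_1),\dots,\varphi(e_d)\}>0$. By Marchaud's inequality [5, Chapter 2], a bounded function on $[0,1]$ whose $r$-th differences are $O(|h|^\gamma)$ is Hölder of order $\gamma$, with a constant depending only on these bounds. Hence $\mathcal F_\varphi$ is bounded in a Hölder space.

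It follows that $\mathcal F_\varphi$ has a finite $\delta$-net $\mathcal N\subset\mathcal F_\varphi$. Also, $I$ can be partitioned into at most $n^C$ cubes, on each of which every $f\in\mathcal F_\varphi$ oscillates by at most $\delta$. Let $\bar x$ be the centre of the cube containing $x$.

*The estimator.* From the first $\lfloor n/2\rfloor$ observations, compute the histogram estimator $\hat g$ of $g$ on cubes of side $1/\lceil\log n\rceil$, with the convention $1/0=0$. By $(A.1)$ and Hoeffding's inequality, for large $n$,
$$\|g/\hat g-1\|\le\eta \tag{3.5}$$
with probability at least $1-n^{-3}$.

Let $J=\lceil\log_2n\rceil$, the logarithm being to base $2$. From the remaining observations, take disjoint blocks $B_1,\dots,B_J$ of sizes $n_j=\lfloor n/(4j^2)\rfloor$. Start from any $f_J\in\mathcal N$. For $j=J,J-1,\dots,1$, let $\tilde m_j(x)$ be the truncation to $[-L,L]$ of
$$f_j(\bar x)+\frac1{n_j}\sum_{i\in B_j}\frac{W(\bar x,X_i)}{\hat g(X_i)}\,\psi\big(Y_i-f_j(X_i)\big), \tag{3.6}$$
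and let $f_{j-1}$ be the first element of $\mathcal N$ closest to $\tilde m_j$. The estimator is $\hat m_n=\tilde m_1$.

Smoothing clipped residuals is the familiar device of pseudo-observations [4]. The kernel $W$ generalizes marginal integration [14] and Smolyak's combinations [21].

*The random error.* Condition on the first half of the sample, assumed to satisfy (3.5), and on $B_J,\dots,B_{j+1}$. The summands in (3.6) are then independent. Their absolute values and their second moments are at most $C\delta^{-\kappa}$. Apply Bernstein's inequality at each centre. Outside an event of probability $n^{-3}$, all these averages are within
$$C\Big\{\Big(\frac{\delta^{-\kappa}\log n}{n_j}\Big)^{1/2}+\frac{\delta^{-\kappa}\log n}{n_j}\Big\}\le Cj^2\delta$$
of their conditional expectations. We work on the event where (3.5) and these bounds hold for every $j$. For large $n$, uniformly in $m$, its probability is at least $1-(J+1)n^{-3}\ge1-n^{-2}$.

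*The contraction.* Let $f\in\mathcal F_\varphi$ and $s=\|m-f\|$. If $s>2L$, then (2.4) follows from $\|\hat m_n-f\|\le2L$. Suppose that $s\le2L$, so that $\|m-f_j\|\le4L$.

By (3.4) and (3.5), the conditional expectation of the average in (3.6) is $\int W(\bar x,z)\,b(z)\,(m-f_j)(z)\,dz$ for some function $b$ with $\|b-1\|\le2\eta$. Write
$$b\,(m-f_j)=(f-f_j)+(m-f)+(b-1)(m-f_j).$$
By Lemma 3.1, the first term contributes $(f-f_j)(\bar x)$, up to an error $C\delta$. The second contributes at most $\Lambda s$ in absolute value. With $\epsilon_j=\|f_j-f\|$, the third contributes at most $2\eta\Lambda(s+\epsilon_j)$. Truncation cannot increase the distance to $f$, so
$$\|\tilde m_j-f\|\le(1+2\eta)\Lambda s+2\eta\Lambda\epsilon_j+Cj^2\delta. \tag{3.7}$$

The choice of $f_{j-1}$ and (3.3) give
$$\epsilon_{j-1}\le2\|\tilde m_j-f\|+\delta\le3\Lambda s+\tfrac12\epsilon_j+Cj^2\delta.$$
Since $\epsilon_J\le2L$, $2^{-J}\le1/n$ and $\sum_jj^22^{-j}<\infty$, we obtain $\epsilon_1\le6\Lambda s+C\delta$. Inserting this in (3.7) with $j=1$ and using (3.3) proves (2.4). The last assertion of (i) follows from the triangle inequality and the Borel–Cantelli lemma. □

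We turn to the lower bounds. A *certificate of level* $\kappa>0$ is a finite family of real numbers $(y_v)_{v\in V}$, where $0\in V\subset\{\varphi\le1\}$, such that
$$P(u):=\sum_{v\le u}y_v\quad\text{satisfies}\quad|P(u)|\le1\ \text{ whenever }u\in[0,\infty)^d,\ |u|<\kappa.$$
Its *value* is $\lambda=\sum_vy_v$.

**Theorem 3.1** *Assume $(A.1)$, $(A.3)$ and $(A.4)$, and let $A>2$. If there is a certificate of level $\kappa$ and value $\lambda>A-1$, then $\liminf_nR_n(A)/\delta_n(\kappa)>0$.*

*Proof.* Multiply the certificate by a number slightly below $1$. We may then assume that $|P(u)|\le b<1$ for $|u|<\kappa$, while still $\lambda>A-1>1$.

Let $\chi$ be an even $C^\infty$ function, nonincreasing on $[0,\infty)$, with $\chi(0)=1$ and support in $[-1,1]$. For $\theta\in I$, $\delta\in(0,1)$ and a small constant $c>0$, put
$$\chi_{v,\theta}(x)=\prod_{i:\,v_i>0}\chi\Big(\frac{x_i-\theta_i}{\delta^{v_i}}\Big),\qquad f_\theta=c\,\delta\sum_{v\in V}y_v\,\chi_{v,\theta}.$$
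In this proof the constants $C$ do not depend on $c$ or $\theta$.

*The function $f_\theta$ belongs to the model.* The difference $\Delta_h\chi_{v,\theta}$ vanishes if $h_i\ne0$ for some $i$ with $v_i=0$. Otherwise, write $w=v(h)/\log(1/\delta)$. The vectors $w\vee v$ and $v$ have the same zero coordinates, so $(A.4)$ gives $\varphi(w)\le1+r\sum_i(w_i-v_i)_+$. Hence
$$\delta\,|\Delta_h\chi_{v,\theta}|\le C\delta^{1+r\sum_i(w_i-v_i)_+}\le C\delta^{\varphi(w)}=Ce^{-\varphi(v(h))}. \tag{3.8}$$
Thus $f_\theta\in\mathcal F_\varphi$ when $c$ is small, uniformly in $\delta$ and $\theta$.

*It is small outside a small set.* Let $U$ be the finite set of those coordinatewise maxima $u$ of nonempty subsets of $V$ which satisfy $|u|\ge\kappa$. Put
$$Z_\theta=\bigcup_{u\in U}Z_{u,\theta},\qquad Z_{u,\theta}=\{x\in I:|x_i-\theta_i|\le\delta^{u_i}\text{ whenever }u_i>0\}.$$
The volume of $Z_\theta$ is at most $C\delta^\kappa$. We claim that
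$$|f_\theta(x)|\le b\,c\,\delta\qquad\text{for }x\notin Z_\theta. \tag{3.9}$$

Let $\tau_1,\dots,\tau_d$ be independent, with $\mathbb P(\tau_i\ge t)=\chi(t)$ for $t\ge0$. Let $V_x$ be the random set of $v\in V$ such that $|x_i-\theta_i|\le\tau_i\delta^{v_i}$ whenever $v_i>0$. Then $\mathbb P(v\in V_x)=\chi_{v,\theta}(x)$.

Let $u$ be the coordinatewise maximum of $V_x$. Then $V_x=\{v\in V:v\le u\}$, and so $f_\theta(x)=c\delta\,\mathbb E P(u)$. Also $x\in Z_{u,\theta}$, because $\tau_i\le1$. If $x\notin Z_\theta$, it follows that $|u|<\kappa$. This proves (3.9).

*The regression functions.* Choose a $C^\infty$ function $\zeta:\mathbb R\to[-1,1]$ with $\zeta(t)=t$ on $[-b,b]$ and $\zeta(\lambda)=-1$. Define
$$m_\theta=f_\theta-c\delta\,\zeta\big(f_\theta/(c\delta)\big).$$
By (3.9), and since $f_\theta(\theta)=\lambda c\delta$,
$$\|m_\theta-f_\theta\|\le c\delta,\qquad m_\theta(\theta)=(\lambda+1)c\delta,\qquad|m_\theta|\le Cc\delta\,\mathbf 1_{Z_\theta}. \tag{3.10}$$

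*They cannot be detected.* Let $\ell_\theta$ be the likelihood ratio of the sample under $m_\theta$ with respect to $m=0$. By independence, the Cauchy–Schwarz inequality, $(A.1)$ and $(A.3)$,
$$\mathbb E_0[\ell_\theta\ell_{\theta'}]\le\exp\Big(Cn\int_I|m_\theta m_{\theta'}|\Big). \tag{3.11}$$

Now take $\delta=\delta_n(\kappa)$. Let $t$ be the smallest positive coordinate of a point of $V$; there is one, because $\lambda>1>|P(0)|$. Let $\Theta$ be the set of points $(z,\dots,z)$ with $z\in3\delta^t\mathbb N\cap[0,1]$. It has at least $\delta^{-t}/3$ elements.

Consider distinct $\theta,\theta'\in\Theta$ and $u,u'\in U$. If $u_i$ and $u_i'$ are both positive for some $i$, then $Z_{u,\theta}$ and $Z_{u',\theta'}$ are disjoint. Otherwise these boxes constrain different coordinates, and their intersection has volume at most $C\delta^{2\kappa}$. Since $n\delta^{2+\kappa}=\log n$, (3.10) and (3.11) give
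$$\mathbb E_0\Big(\frac1{\#\Theta}\sum_{\theta\in\Theta}\ell_\theta\Big)^2\le3\delta^t\,n^{Cc^2}+\exp\big(Cc^2\delta^\kappa\log n\big).$$
For $c$ small enough, the right side tends to $1$. Hence the mixture of the laws $\mathbb P_{m_\theta}$ is at total variation distance $o(1)$ from $\mathbb P_0$.

Suppose that an estimator satisfies (1.2) with $\rho_n=(\lambda+1-A)c\delta/3$, with probability at least $3/4$ for every continuous $m$. Under $m=0$, the event $\{\|\hat m_n\|\le\rho_n\}$ has probability at least $3/4$. Under $m_\theta$, (1.2) and (3.10) imply $\hat m_n(\theta)\ge2\rho_n$, so the same event has probability at most $1/4$. This is impossible for large $n$. □

**Remark 3.1** If $v\le c^l$, then $\delta\chi_{v,\theta}$ depends only on the variables of the $l$-th component, and its classical Hölder norm of the corresponding orders is bounded. For small $c$, the function $f_\theta$ thus belongs to the sum of the classical balls. That sum is contained in $\mathcal F_\varphi$ for a suitable $L$, so the upper bounds transfer as well. If all coordinates of the points of $V$ are $0$ or $1/\beta$, then $m_\theta(x)=c\delta\,\Phi((x-\theta)/\delta^{1/\beta})$ for a fixed $\Phi$ with bounded derivatives of all orders. Its Hölder norm of order $\beta$ is then at most $Cc$. Applied to the certificates in the proof of Theorem 2.2, this justifies Remark 2.1.

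Certificates come from linear programming duality. For finite sets $U,V\subset[0,\infty)^d$,
$$\inf\big\{\|\nu\|:\nu\text{ on }U,\ \nu\{u\ge v\}=1\text{ for }v\in V\big\}=\sup\Big\{\sum_{v\in V}y_v:\ |P(u)|\le1\text{ for }u\in U\Big\}. \tag{3.12}$$
Both sides are infinite when the constraints on the left cannot be met. The next lemma reduces (2.3) to this finite setting. For $\eta>0$, let $V_\eta=\{v\in\eta\mathbb N^d:\varphi(v)<1\}$. This set is finite by $(A.4)$.

**Lemma 3.2** *Let $\nu$ be a finite signed measure carried by $\{u\ge0:|u|\le\kappa\}$, with $\nu\{u\ge v\}=1$ for all $v\in V_\eta$. Then $a(\kappa+d\eta)\le1+\|\nu\|$.*

*Proof.* Let $\nu'$ be the image of $\nu$ under the coordinatewise map $u_i\mapsto\eta(\lfloor u_i/\eta\rfloor+1)$. It is finitely supported in $\{|u|\le\kappa+d\eta\}$, and $\|\nu'\|\le\|\nu\|$. Given $v$ with $\varphi(v)<1$, put $v_i'=\eta(\lceil v_i/\eta\rceil-1)_+$. Then $v'\le v$, so $v'\in V_\eta$. Finally, $\nu'\{u\ge v\}=\nu\{u\ge v'\}=1$. □

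**Proof of Theorem 2.1 (ii) and (2.5).** Put $\eta=(\kappa-\kappa')/d$, $V=V_\eta$ and $U=\{u\in\eta\mathbb N^d:|u|\le\kappa'\}$. By Lemma 3.2, the left side of (3.12) is at least $a(\kappa)-1>A-1$. Hence there is a family $(y_v)$ with sum greater than $A-1$ and with $|P|\le1$ on $U$. Rounding $u$ down to $\eta\mathbb N^d$ does not change $P(u)$. This family is therefore a certificate of level $\kappa'$, and Theorem 3.1 proves (ii).

Part (i) applies to every $\kappa>\kappa(A)$. If $A$ is a continuity point and $\kappa<\kappa(A)$, then $\kappa<\kappa(A')$ for some $A'>A$. Thus $a(\kappa)\ge A'>A$, and (ii) applies. This gives (2.5). □

**Proof of Theorem 2.2.** Let
$$G=\prod_{i=1}^d\{0,c_i^1,\dots,c_i^N\},\qquad V=G\cap\bigcup_l[0,c^l],\qquad U_\kappa=\{u\in G:|u|\le\kappa\}.$$
We claim that $a(\kappa)-1$ is the value of (3.12) for $V$ and $U_\kappa$.

If $\varphi(v)<1$, then $v$ lies in some box $[0,c^l]$, and rounding $v$ up to $G$ keeps it in that box. Hence a measure that is feasible in (3.12) is admissible.

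Conversely, let $\nu$ be admissible and $v\in V$. Then $\nu\{u\ge tv\}=1$ for $0<t<1$, and letting $t\uparrow1$ gives $\nu\{u\ge v\}=1$. Rounding the atoms of $\nu$ down to $G$ preserves these equalities and does not increase $\|\nu\|$. The claim follows.

Thus $a$ is a right-continuous step function with finitely many values. In particular $a(\kappa(A))<A$, and Theorem 2.1 (i) gives the upper bound.

If $A$ is not a value of $a$, then $a(\kappa)>A$ for all $\kappa<\kappa(A)$. Apply (3.12) with $U=\{u\in G:|u|<\kappa(A)\}$. Rounding down to $G$ does not change $P$, so we obtain a certificate of level $\kappa(A)$ and value greater than $A-1$. Theorem 3.1 gives the lower bound. □

**Proof of Corollary 2.1.** Here $c^i=e_i/\beta_i$, and the points of $G$ correspond to subsets $S$ of $\{1,\dots,d\}$. The constraints say that $\nu$ has total mass $1$ and that $\nu\{S:S\ni i\}=1$ for every $i$. So $\nu^+$ is a fractional cover, and (3.1) gives one inequality.

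Conversely, take an optimal cover $(w_S)$, of total weight $w\ge1$. The allowed family is closed under taking subsets, so we may assume that every $i$ is covered with weight exactly $1$. Adding the mass $1-w$ at the empty set gives a feasible $\nu$ with $1+\|\nu\|\le2w$.

When all the $\beta_i$ equal $\beta$, the allowed sets are those with at most $k=\min(d,\lfloor\beta\kappa\rfloor)$ elements. Summing the constraints gives $w\ge d/k$, and equal weights on the sets of size $k$ attain this. Hence $a(\kappa)=2d/k$, and Theorem 2.2 gives (1.3). □

**Proof of Corollary 2.2.** Identify $G$ with $\{0,1\}^d$. The functions $P$ in (3.12) are then the multilinear polynomials of degree at most $q$. We maximize $P(1,\dots,1)$, subject to $|P|\le1$ at the points with at most $k=\min(d,\lfloor\beta\kappa\rfloor)$ ones.

Averaging over permutations of the coordinates preserves both the objective and the constraints. On $\{0,1\}^d$, the symmetric multilinear polynomials of degree at most $q$ are the combinations of $\binom{|z|}{j}$, $j\le q$. These are exactly the functions $Q(|z|)$ with $\deg Q\le q$. Hence $a(\kappa)=A_k$, and Theorem 2.2 applies. □

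This symmetrization is due to Minsky and Papert [17]. A closely related extremal problem governs approximate inclusion–exclusion [13].

**Proof of Theorem 2.3.** For any points $c^1,\dots,c^N$, the inclusion–exclusion measure
$$\nu=\sum_{\emptyset\ne S\subset\{1,\dots,N\}}(-1)^{\#S+1}\Big\langle\bigwedge_{l\in S}c^l\Big\rangle \tag{3.13}$$
satisfies $\nu\{u\ge v\}=1$ on $\bigcup_l[0,c^l]$. Under (c), it follows that $a(\kappa_0)\le2^N$, and Theorem 2.1 (i) gives (b). Clearly (b) implies (a).

Assume (a). By Theorem 2.1 (ii), $a(\kappa)\le A$ for every $\kappa>\kappa_0$. For such a $\kappa$, choose an admissible $\nu$ with $\|\nu\|\le A$. The probability measure $|\nu|/\|\nu\|$ gives mass at least $1/A$ to every orthant $\{u\ge v\}$ with $\varphi(v)<1$.

We use the $\varepsilon$-net theorem ([11]; see [16, Chapter 10]). For a probability measure and a class of Vapnik–Chervonenkis dimension at most $d$, it provides a set of points meeting every member of measure at least $\varepsilon$, whose size is bounded in terms of $d$ and $\varepsilon$ alone. Orthants have dimension $d$. Applying the theorem on the support of $\nu$, we find $N$ points $c^l(\kappa)$ with $|c^l(\kappa)|\le\kappa$ whose boxes cover $\{\varphi<1\}$. Here $N$ depends only on $d$ and $A$.

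Let $\kappa\downarrow\kappa_0$ along a sequence on which each $c^l(\kappa)$ converges, to $c^l$ say. Every $v$ with $\varphi(v)<1$ satisfies $v\le c^l(\kappa)$ infinitely often for some $l$, and hence $v\le c^l$. This proves (c). □

We can now check the two facts stated before Theorem 2.3. Apply (3.13) to the points of $V_\eta$, and then use Lemma 3.2. This shows that $a(\kappa)<\infty$ for all $\kappa>\kappa_0$. By (2.2), $a(\kappa)=\infty$ for $\kappa<\kappa_0$. Hence $\kappa(A)\downarrow\kappa_0$, and (2.4) with $f=m$ gives the upper bound on the minimax rate. For the lower bound, take $v\neq0$ with $\varphi(v)<1$, and $\delta=(n\log n)^{-1/(2+|v|)}$. By (3.8) and the calculation in (3.11), the functions $0$ and $c\delta\chi_{v,\theta}$ belong to $\mathcal F_\varphi$ and are asymptotically indistinguishable.

**Proof of Corollary 2.3.** Rescaling $u$ and $v$ reduces the extremal problem to the case $\beta=1$. We show that
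$$a(1+\eta)\sim2^{2d-3}\,\eta^{1-d}\qquad\text{as }\eta\downarrow0. \tag{3.14}$$
This gives (2.6), and shows that $\beta\kappa(A)>1$ for all finite $A$. The loss of a power of $n$ then follows from Theorem 2.1 (ii).

*Upper bound in (3.14).* Let $\pi_t$ be the uniform law on $\{u\ge0:|u|=t\}$. For $|v|\le t$, we have $\pi_t\{u\ge v\}=(1-|v|/t)^{d-1}$.

Given $k>1$, let $z_1,\dots,z_d$ be the extremal points of the Chebyshev polynomial of degree $d-1$ on $[1/k,1]$. Let $w_j$ be the Lagrange weights such that $\sum_jw_jQ(z_j)=Q(0)$ whenever $\deg Q\le d-1$. These weights alternate in sign, so
$$\sum_j|w_j|=T_{d-1}\Big(\frac{k+1}{k-1}\Big).$$
The measure $\nu=\sum_jw_j\pi_{1/z_j}$ is carried by $\{|u|\le k\}$. For $|v|<1$, it satisfies $\nu\{u\ge v\}=\sum_jw_j(1-|v|z_j)^{d-1}=1$. Apply Lemma 3.2 and let $k\uparrow1+\eta$. We obtain
$$a(1+\eta)\le1+T_{d-1}(1+2/\eta)\sim2^{2d-3}\eta^{1-d}.$$

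*Lower bound in (3.14).* Let $\nu$ be admissible at level $1+\eta$. We may assume that $\|\nu\|\le C\eta^{1-d}$. Write $u=(u',u_d)$, and fix $\varepsilon>0$. Choose a smooth probability density $\omega$ on $\mathbb R^{d-1}$, compactly supported in the open simplex $\{v_i'>0,\ |v'|<1\}$, with $\omega\le(1+\varepsilon)(d-1)!$.

Let $z\in[-1,0)$ and $s=1+\eta z$. For small $\eta$ and $v'$ in the support of $\omega$, the point $v=(v',s-|v'|)$ is nonnegative and has $|v|<1$. Integrate the identity $\nu\{u\ge v\}=1$ against $\omega(v')\,dv'$, and substitute $w=u'-v'$. This gives
$$1=\int\nu(du)\int_{w\ge0,\ |w|\le|u|-s}\omega(u'-w)\,dw.$$
Since $|u|-s\le2\eta$, the inner integral equals $\omega(u')(|u|-s)_+^{d-1}/(d-1)!+O(\eta^d)$. Put $t(u)=(|u|-1)/\eta\le1$. Uniformly in $z$, we obtain
$$1=\eta^{d-1}\int\frac{\omega(u')}{(d-1)!}\,\big(t(u)-z\big)_+^{d-1}\,\nu(du)+O(\eta). \tag{3.15}$$

Choose a smooth function $Q$ that vanishes on $(-\infty,-1]$, equals $T_{d-1}(2t-1)$ for $t\ge0$, and satisfies $|Q|\le1+\varepsilon$ on $(-\infty,1]$. It is obtained by cutting off the polynomial just to the left of $0$. Taylor's formula and the leading coefficient of $T_{d-1}$ give
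$$Q(t)=\int_{-1}^0\frac{Q^{(d)}(z)}{(d-1)!}\,(t-z)_+^{d-1}\,dz,\qquad\int_{-1}^0\frac{Q^{(d)}(z)}{(d-1)!}\,dz=2^{2d-3}.$$
Integrating (3.15) against $Q^{(d)}(z)/(d-1)!$ therefore yields
$$2^{2d-3}\le(1+\varepsilon)^2\eta^{d-1}\|\nu\|+O(\eta).$$
Letting $\eta\downarrow0$ and then $\varepsilon\downarrow0$ completes the proof of (3.14).

*The case $d=2$.* Let $u^j=(j,M+1-j)/M$ for $1\le j\le M$, and put
$$\nu=\sum_{j=1}^M\langle u^j\rangle-\sum_{j=1}^{M-1}\langle u^j\wedge u^{j+1}\rangle.$$
If $|v|<1$, the indices $j$ with $u^j\ge v$ form an interval, which contains $\max(1,\lceil Mv_1\rceil)$. Hence $\nu\{u\ge v\}=1$, and $a(1+1/M)\le2M<A$. Theorem 2.1 (i) gives the upper bound.

For the lower bound, put $y_0=-1$, and $y_v=2$ at the $M+1$ points $v=(j,M-j)/M$, $0\le j\le M$. A vector $u$ that dominates two of these points has $|u|\ge1+1/M$. We thus have a certificate of level $1+1/M$ and value $2M+1>A-1$, and Theorem 3.1 applies. □

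**Proof of Theorem 2.4.** As in Goldenshluger and Lepski [9], we use an auxiliary estimator for each pair of structures. Write $\delta_j=\delta_n(\kappa_j)$, and let $s_j$ be the distance from $m$ to $\mathcal F_{\varphi_j}$.

Suppose that $A>a^*$. The class $\mathcal F_{\varphi_j\wedge\varphi_l}$ contains $\mathcal F_{\varphi_j}$ and $\mathcal F_{\varphi_l}$. Theorem 2.1 (i) therefore gives estimators $\hat m^{jl}$ such that, with the stated probability,
$$\|\hat m^{jl}-m\|\le A\min(s_j,s_l)+C(\delta_j+\delta_l)\qquad\text{for all }j,l.$$
With the same $C$, define pointwise
$$\hat m_n=\min_j\max_l\big(\hat m^{jl}+C\delta_j-C\delta_l\big).$$
Fix $k$. Taking $j=k$ gives $\hat m_n\le m+As_k+2C\delta_k$. Taking $l=k$ gives $\hat m_n\ge m-As_k-2C\delta_k$. This proves (2.7).

Suppose now that $2<A<a^*$. Choose $j,l$ with $a_{\varphi_j\wedge\varphi_l}(\kappa)>A$, where $\kappa=\kappa_j\vee\kappa_l$. Take $\kappa'<\kappa$ so close to $\kappa$ that $n^{-\varepsilon}\delta_n(\kappa)=o(\delta)$, where $\delta=(n\log n)^{-1/(2+\kappa')}$. The proof of Theorem 2.1 (ii) provides a certificate for $\varphi_j\wedge\varphi_l$ of level $\kappa'$ and value $\lambda>A-1$. Build $f_\theta$ and $m_\theta$ from it as in Theorem 3.1, with this $\delta$ and a single $\theta$.

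Split $f_\theta=f'+f''$, where $f'$ collects the terms with $\varphi_j(v)\le1$. By (3.8), $f'\in\mathcal F_{\varphi_j}$ and $f''\in\mathcal F_{\varphi_l}$. Consider the regression functions $m^0=-f''$ and $m^1=m_\theta-f''$. The first belongs to $\mathcal F_{\varphi_l}$, and the second is within $c\delta$ of $f'$.

The proposed inequality would thus give errors $o(\delta)$ under $m^0$ and at most $Ac\delta+o(\delta)$ under $m^1$. But the two functions differ by $(\lambda+1)c\delta$ at $\theta$, so these two events are disjoint for large $n$. By the calculation in (3.11), and since $n\delta^{2+\kappa'}\to0$, the two laws are at total variation distance $o(1)$. The events cannot both have probability at least $3/4$ under their respective laws. □

**Proof of Corollary 2.4.** Apply Theorem 2.4 with a common level $\kappa$ and the profiles $\varphi_{c^S}$, where $c^S=\beta^{-1}\sum_{i\in S}e_i$ and $\#S=q$.

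If $\kappa<q/\beta$, then $a^*=\infty$. If $\kappa\ge2q/\beta$, the measures $\langle c^S\vee c^{S'}\rangle$ give $a^*=2$.

In the remaining range, (3.13) gives $a^*\le4$. For disjoint $S$ and $S'$, the orthants $\{u\ge c^S\}$ and $\{u\ge c^{S'}\}$ do not meet inside $\{|u|\le\kappa\}$. As in the proof of Theorem 2.2, each has mass $1$ under any admissible measure. So $\|\nu^+\|\ge2$, and (3.1) gives $a^*=4$. Both rates follow. □
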